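# On the Implicit Bias of Staleness in the Model Parallel Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model has more parameters than samples, the training loss has many minimizers and the algorithm decides which one is returned. We ask which one is returned by msPG, the model parallel, stale synchronous proximal gradient algorithm of Zhou, Yu, Dai, Liang and Xing, and we answer this for least squares. If the latencies are fixed and decompose into cuts, as they do on a parameter server or any tree network, then staleness is exactly dropout. Every geometric average of the iterates minimizes a ridge objective under random link failures, and the limit is the interpolant that minimizes an explicit dropout penalty. No other latency pattern admits this description of the limit. Independent random delays give the same limit on average. Latencies that change over time behave differently. With step size $\eta$, staleness $s$, smoothness constant $L_f$ and condition number $\kappa$, machines that read stale snapshots can inflate the norm of the limit by $\kappa^{\Theta((\eta sL_f)^2)}$, and the order of this exponent is sharp. A positive power of $\kappa$ occurs even with two machines, staleness one and an arbitrarily small step size.

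## 1 Introduction

The simplest learning problem with more parameters than data is underdetermined least squares:

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\qquad f(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf b\|^2, \tag{1}$$

where $A\in\mathbb R^{n\times d}$ and $d>n$. Its solutions, the *interpolants*, agree on the training data and can disagree arbitrarily on new data. Gradient descent started at zero returns the interpolant $\mathbf x^\dagger$ of minimum norm, because all its updates lie in the row space of $A$. The same holds for convergent data parallel variants, however stale their gradients are.

The regime $d\gg n$, however, is the one for which *model* parallelism is designed. Zhou et al. [17] introduced msPG for this regime. Each machine owns a block of $\mathbf x$ and updates it using the current value of that block and stale values of the others. The machines therefore work with different residuals, and their joint update leaves the row space. The iterates are known to converge [14, 17, 18], but to our knowledge their limit has not been identified. Which interpolant does the network choose?

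Our contributions are the following. 1). For fixed latencies that decompose into cuts, Theorem 1 identifies the geometrically averaged path of msPG with a dropout regularization path. 2). Theorem 2 computes the limit for all fixed latencies and determines exactly when it is a dropout solution. Theorem 3 extends the formula to independent random delays. 3). For arbitrary bounded delays, Theorem 4 shows that the worst-case distance to $\mathbf x^\dagger$ is a power of the condition number, and determines the exponent up to an absolute constant. 4). Theorem 5 shows that a single link between two machines already produces such a power, at every small step size.

Section 2 gives definitions and §3 states the model. The results are in §4, with proofs in the appendix. We specialize them to the parameter server in §5, review related work in §6, and conclude in §7.

## 2 Preliminaries

The model is split among $p$ machines as $\mathbf x=(x_1,\dots,x_p)$, and the columns are split accordingly as $A=[A_1,\dots,A_p]$. Let $Q=A^\top A$, with blocks $Q_{ij}=A_i^\top A_j$. We write $L_f$ and $\mu$ for the largest and the smallest nonzero eigenvalue of $Q$, and $\kappa=L_f/\mu$. The orthogonal projection onto $\ker A$ is $P$. Norms are Euclidean or spectral.

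**Definition 1** (Masks). *For $S\subseteq[p]$, the vector $\mathbf x_S$ is $\mathbf x$ with the blocks outside $S$ set to zero. For a $p\times p$ matrix $D$, the matrix $D\circ Q$ has blocks $D_{ij}Q_{ij}$.*

Below, $D_{ij}$ is the number of clocks that an update of machine $j$ takes to reach machine $i$.

**Definition 2** (Cut latency). *A matrix $D$ is a cut latency with weights $w_S\ge0$, $S\subseteq[p]$, if*

$$D_{ij}=\sum_{S:\ i\in S,\ j\notin S}w_S\qquad\text{for all } i,j. \tag{2}$$

These are the directed $\ell_1$ semimetrics [3]. Every tree network has a cut latency, even if its links have different latencies in the two directions: a directed link contributes its latency to the set $S$ of machines on its receiving side. A symmetric matrix is a cut latency exactly when it embeds in $\ell_1$. This includes hop distances on rings, meshes, tori and hypercubes, but not on $K_{2,3}$ [5].

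**Definition 3** (Cut dropout). *Given weights $w$ and $q\in(0,1)$, let each set $S$ fail independently with probability $1-q^{w_S}$. The failure of $S$ drops all machines outside $S$. We write $K\sim\mathrm{Drop}(w,q)$ for the set of machines that remain.*

## 3 Problem Formulation

We run msPG on (1) with no regularizer, so that the choice among interpolants is due to the system alone:

$$x_i(t+1)=x_i(t)-\eta A_i^\top\Big(\sum_{j=1}^pA_jx_j\big(t-D_{ij}(t)\big)-\mathbf b\Big),\qquad i=1,\dots,p. \tag{3}$$

As in the rate analysis of [17], no machine skips an update.

**Assumption 1.** *$A$ has full row rank, $\mathbf b\ne\mathbf 0$, and $\mathbf x(t)=\mathbf 0$ for $t\le0$.*

**Assumption 2.** *For an integer $s\ge1$, the delays satisfy $D_{ij}(t)\in\{0,\dots,s\}$ and $D_{ii}(t)=0$.*

Let $\mathbf u(t)=\mathbf x(t+1)-\mathbf x(t)$, and let $\mathbb I[D\ge k]$ be the $0/1$ matrix that marks the entries of $D$ that are at least $k$. Then (3) reads

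$$\mathbf u(t)=-\eta\nabla f(\mathbf x(t))+\mathbf e(t),\qquad \mathbf e(t)=\eta\sum_{k=1}^s\big(\mathbb I[D(t)\ge k]\circ Q\big)\,\mathbf u(t-k). \tag{4}$$

We measure the strength of staleness by

$$\varepsilon=\eta s\Lambda,\qquad \Lambda=\max\Big\{L_f,\ \sup_{t\ge0,\,k\ge1}\big\|\mathbb I[D(t)\ge k]\circ Q\big\|\Big\}.$$

**Assumption 3.** *The step size satisfies $\varepsilon\le1/4$.*

Bounding each block row separately gives $\Lambda\le\sqrt p\,L_f$. We call a schedule a *snapshot schedule* if $D_{ij}(t)=\sigma_i(t)$ for all $j\ne i$, so that each machine sees the others as of a single past clock. For such schedules $\Lambda=L_f$, whatever $p$ is. Indeed, let $Q_{\rm d}$ be the block diagonal part of $Q$. Then $\mathbb I[D(t)\ge k]\circ Q$ consists of some block rows of $Q-Q_{\rm d}$, and both $Q$ and $Q_{\rm d}$ lie between $0$ and $L_fI$.

## 4 Analysis of the Implicit Bias

Assumptions 1–3 are in force throughout this section. We first record convergence in the form we need. Linear convergence on such problems is known [14, 18].

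**Lemma 1.** *The iterates converge linearly to an interpolant $\mathbf x^\infty$, and*

$$\mathbf x^\infty=\mathbf x^\dagger+P\sum_{t\ge0}\mathbf e(t). \tag{5}$$

Our first result concerns the whole path. For $q\in(0,1)$, let

$$\bar{\mathbf x}_q=(1-q)\sum_{t\ge0}q^t\mathbf x(t).$$

This is the expected output when training is stopped at a geometric random time.

**Theorem 1** (Dropout path). *Let $D(t)\equiv D$ be a cut latency with weights $w$. For every $q\in(0,1)$, with $\lambda=(1-q)/(\eta q)$,*

$$\bar{\mathbf x}_q=\operatorname*{argmin}_{\mathbf x}\ \mathbb E_{K\sim\mathrm{Drop}(w,q)}\Big[f(\mathbf x_K)+\tfrac\lambda2\|\mathbf x_K\|^2\Big]. \tag{6}$$

The proof is in Appendix B. The algorithm is deterministic and loses no message. Nevertheless, it trains the model as if each link could fail, with slower links failing more often. The closest result is the equivalence between geometric averaging and ridge regression due to Neu and Rosasco [12], which corresponds to $D=0$.

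We turn to the limit. Whenever $\|\eta D\circ Q\|<1$, define

$$\mathbf x[D]=\big(I-\eta P(D\circ Q)\big)^{-1}\mathbf x^\dagger .$$

**Theorem 2** (Dropout limit). *Let $D(t)\equiv D$.*

1. *We have $\mathbf x^\infty=\mathbf x[D]$ and $\|\mathbf x^\infty\|\le(1-\varepsilon^2)^{-1/2}\|\mathbf x^\dagger\|$.*
2. *If $D$ is a cut latency with weights $w$, then*
$$\mathbf x^\infty=\operatorname*{argmin}_{A\mathbf x=\mathbf b}\ \tfrac12\|\mathbf x\|^2+\eta\sum_Sw_Sf(\mathbf x_S). \tag{7}$$
3. *Conversely, if fixed weights $w\ge0$ make (7) true for all data and all sufficiently small $\eta$, then $D$ is the cut latency with these weights.*

The proof is in Appendix C. It uses a conserved quantity, as does the computation of the agreement value in delayed consensus [2]. The freshness of each machine's own block matters here. If every block were delayed by $s$, the own block included, then $D\circ Q=sQ$ would be annihilated by $P$ and the limit would be $\mathbf x^\dagger$.

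The formula is stable under independent noise in the delays. For random delays, the supremum defining $\Lambda$ is taken over all possible delay matrices.

**Theorem 3** (Random delays). *Let $D(0),D(1),\dots$ be independent and identically distributed with mean $\bar D$. The entries of each $D(t)$ may be dependent. Then*

$$\mathbb E\,\mathbf x^\infty=\mathbf x[\bar D],\qquad \mathbb E\|\mathbf x^\infty-\mathbf x[\bar D]\|^2\le15\,\varepsilon^2\eta L_f\|\mathbf x^\dagger\|^2 .$$

*If $\bar D$ is a cut latency, then $\mathbf x[\bar D]$ is the minimizer in (7) for its weights.*

The proof is in Appendix D. The bias is of order at most $\varepsilon$, and the bound on the fluctuation is smaller by a further factor of order $\sqrt{\eta L_f}$.

None of these bounds involves the dimension or the condition number. In particular, no fixed latency inflates the norm by more than four percent. One might expect a similar bound for every schedule allowed by Assumption 2. This is false.

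**Theorem 4** (Arbitrary delays).

1. *Every schedule satisfies*
$$\|\mathbf x^\infty-\mathbf x^\dagger\|\le\sum_{t\ge0}\|\mathbf e(t)\|\le13\,\varepsilon\sqrt{\ln(3\kappa)}\;(3\kappa)^{4\varepsilon^2}\,\|\mathbf x^\dagger\|. \tag{8}$$
2. *There is an absolute constant $c>0$ with the following property. For every $s\ge1$, every $\varepsilon\in(0,1/4]$ and all sufficiently large $\bar\kappa$, there are a problem with $\kappa\le\bar\kappa$ and a snapshot schedule such that, at step size $\eta=\varepsilon/(sL_f)$,*
$$\|\mathbf x^\infty-\mathbf x^\dagger\|\ge\bar\kappa^{\,c\varepsilon^2}\|\mathbf x^\dagger\|. \tag{9}$$

The proof is in Appendix E. The closest result is [17, Theorem 3], which shows that $\sum_t\|\mathbf e(t)\|$ is finite and uses this sum in the constant of an $O(1/t)$ rate. Theorem 4 determines how large the sum can be for least squares.

The lower bound also has a statistical meaning. If $\mathbf x^\dagger$ is the true parameter and test features are isotropic, then $\|\mathbf x^\infty-\mathbf x^\dagger\|^2$ is the test error of msPG, while the synchronous algorithm has test error zero.

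The number of machines in (9) grows with $\bar\kappa$. Our last result shows that the phenomenon needs neither many machines nor rapidly changing delays.

**Theorem 5** (Two machines). *For every $\varepsilon\in(0,1/4]$ there is $\alpha>0$ with the following property. For every $s\ge1$ and all sufficiently large $\bar\kappa$, there are a problem on two machines with $\kappa\le\bar\kappa$ and a schedule such that, at step size $\eta=\varepsilon/(sL_f)$,*

$$\|\mathbf x^\infty-\mathbf x^\dagger\|\ge\bar\kappa^{\,\alpha}\|\mathbf x^\dagger\| .$$

*The latency is the same in both directions and passes between $0$ and $s$ only $O(\log\bar\kappa)$ times.*

The proof is in Appendix F. For $\varepsilon<1/5$, the step size also satisfies the rule of [17]. In both lower bounds, no machine ever reads an older value than one it has already read.

The mechanism is the following. On slowly converging directions, each latency pattern makes msPG follow a gradient flow in a metric close to the Euclidean one. Two close metrics can still have very different Gram–Schmidt bases, because Cholesky factorization is not continuous uniformly in the dimension [6]. Switching the latency interleaves the two bases, and the interleaved system can be exponentially ill conditioned.

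## 5 The Parameter Server

In the implementation of [17], the machines exchange the vectors $A_ix_i$ through a server. Suppose machine $i$ needs $\ell_i^{\uparrow}$ clocks to upload and $\ell_i^{\downarrow}$ clocks to download, and keeps its own contribution current. The network is a star, so Theorem 2 gives

$$\mathbf x^\infty=\operatorname*{argmin}_{A\mathbf x=\mathbf b}\ \|\mathbf x\|^2+\eta\sum_{i=1}^p\Big(\ell_i^{\uparrow}\|A_ix_i\|^2+\ell_i^{\downarrow}\|A_ix_i-\mathbf b\|^2\Big).$$

The two directions of a link act differently. A slow upload pushes the other machines to fit the data without machine $i$. A slow download pushes machine $i$ to fit the data alone.

**Example 1.** Let $D_{ij}=s$ for all $i\ne j$, which is the case $\ell_i^\uparrow=s$, $\ell_i^\downarrow=0$. Then (6) is ordinary dropout on blocks, with each block kept independently with probability $q^s$. With one sample and one feature $a_i$ per machine, the limit satisfies

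$$x_i^\infty\ \propto\ \frac{a_i}{1+\eta sa_i^2},$$

whereas $x_i^\dagger\propto a_i$. Staleness moves weight from strong features to weak ones.

## 6 Related Work

Convergence of partially asynchronous gradient and proximal methods is studied in [4, 14, 17, 18]. These works show that the limit is a minimizer or a critical point, without saying which. Our Lyapunov function, the objective plus weighted past increments, is of the type used in [4]. Mitliagkas et al. [11] interpret data parallel asynchrony as momentum, which does not change the limit on (1).

The implicit bias of synchronous methods depends on their geometry [7]. A fixed preconditioner selects the interpolant of minimum weighted norm [1], and adaptive preconditioners can select poor solutions [16]. Among distributed methods, [9] studies the generalization error of synchronous CoCoA with partitioned features, and [19] studies the implicit bias of data parallel local steps. Neither concerns stale reads.

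The penalty that explicit dropout induces in linear regression is computed in [13, 15]. Theorems 1 and 2 show that communication delay produces it implicitly. The factor $\sqrt{\ln\kappa}$ in (8) also appears in the path length of synchronous gradient descent on quadratics [8].

## 7 Conclusion

We have determined how staleness selects the interpolant found by msPG on least squares. Fixed cut latencies act exactly as dropout, and independent random delays do so on average. A bound on the staleness alone does not keep the limit near the minimum norm solution, and the worst-case loss is $\kappa^{\Theta(\varepsilon^2)}$. The exact formulas rely on the quadratic loss and on the absence of skipped updates. The best exponent for a fixed number of machines remains open: our value of $\alpha$ in Theorem 5 is far smaller than $\varepsilon^2$.

## References

[1] S. Amari, J. Ba, R. Grosse, X. Li, A. Nitanda, T. Suzuki, D. Wu, and J. Xu. When does preconditioning help or hurt generalization? In *ICLR*, 2021.

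[2] F. M. Atay. The consensus problem in networks with transmission delays. *Philosophical Transactions of the Royal Society A*, 371, 2013.

[3] M. Charikar, K. Makarychev, and Y. Makarychev. Directed metrics and directed graph partitioning problems. In *SODA*, 2006.

[4] D. Davis. The asynchronous PALM algorithm for nonsmooth nonconvex problems. arXiv:1604.00526, 2016.

[5] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[6] A. Edelman and W. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numerical Linear Algebra with Applications*, 2, 1995.

[7] S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. In *ICML*, 2018.

[8] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 22, 2021.

[9] M. Hellkvist, A. Özçelikkale, and A. Ahlén. Linear regression with distributed learning: A generalization error perspective. *IEEE Transactions on Signal Processing*, 69, 2021.

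[10] N. K. Nikolski. *Toeplitz Matrices and Operators*. Cambridge University Press, 2020.

[11] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré. Asynchrony begets momentum, with an application to deep learning. In *Allerton*, 2016.

[12] G. Neu and L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. In *COLT*, 2018.

[13] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. *JMLR*, 15, 2014.

[14] P. Tseng. On the rate of convergence of a partially asynchronous gradient projection algorithm. *SIAM Journal on Optimization*, 1(4), 1991.

[15] S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. In *NIPS*, 2013.

[16] A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. In *NIPS*, 2017.

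[17] Y. Zhou, Y. Yu, W. Dai, Y. Liang, and E. P. Xing. On convergence of model parallel proximal gradient algorithm for stale synchronous parallel system. In *AISTATS*, 2016.

[18] Y. Zhou, Y. Yu, W. Dai, Y. Liang, and E. P. Xing. Distributed proximal gradient algorithm for partially asynchronous computer clusters. arXiv:1704.03540, 2017.

[19] H. Zhu, H. Vardhan, and A. Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971, 2024.

# Supplementary Materials

## A Proof of Lemma 1

Put $\mathbf g(t)=\eta\nabla f(\mathbf x(t))$ and $h_t=2\eta f(\mathbf x(t))$. Since $\eta L_f\le1$ and $\mathbf g(t)+\mathbf u(t)=\mathbf e(t)$,

$$h_{t+1}\le h_t+2\langle\mathbf g(t),\mathbf u(t)\rangle+\|\mathbf u(t)\|^2=h_t-\|\mathbf g(t)\|^2+\|\mathbf e(t)\|^2. \tag{10}$$

Define

$$m_t=\frac1s\sum_{k=1}^s\|\mathbf u(t-k)\|^2,\qquad W_t=\frac1s\sum_{k=1}^s(s+1-k)\|\mathbf u(t-k)\|^2,\qquad V_t=h_t+\frac{W_t}4 .$$

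Then $W_{t+1}-W_t=\|\mathbf u(t)\|^2-m_t$ and $W_t\le sm_t$. By (4) and Cauchy–Schwarz,

$$\|\mathbf e(t)\|^2\le\varepsilon^2m_t\le m_t/16, \tag{11}$$

and so $\|\mathbf u(t)\|^2\le2\|\mathbf g(t)\|^2+m_t/8$. Combining these facts with (10) gives

$$\Gamma_t:=V_t-V_{t+1}\ge\tfrac12\|\mathbf g(t)\|^2+\tfrac18m_t .$$

We also have $\|\mathbf g(t)\|^2\ge\eta\mu h_t$ and $\eta\mu\le1/s$. Therefore

$$\Gamma_t\ge\tfrac{\eta\mu}2V_t,\qquad \|\mathbf u(t)\|^2\le4\Gamma_t,\qquad\|\mathbf e(t)\|^2\le8\varepsilon^2\Gamma_t,\qquad V_0=\eta\|\mathbf b\|^2\le\eta L_f\|\mathbf x^\dagger\|^2. \tag{12}$$

Thus $V_t$, $\mathbf u(t)$ and $\mathbf e(t)$ decay geometrically, and $\mathbf x(t)$ converges linearly to a point with $f(\mathbf x^\infty)=0$. Every interpolant satisfies $\mathbf x=\mathbf x^\dagger+P\mathbf x$. Since $P\nabla f=0$, equation (4) gives $P\mathbf u(t)=P\mathbf e(t)$. Summing over $t$ proves (5). □

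## B Proof of Theorem 1

The iterates are bounded and vanish for $t\le0$. Multiplying (3) by $(1-q)q^t$ and summing over $t\ge0$ shows that $\bar{\mathbf x}_q$ solves

$$\lambda x_i+\sum_jq^{D_{ij}}Q_{ij}x_j-A_i^\top\mathbf b=0,\qquad i=1,\dots,p. \tag{13}$$

Machine $i$ remains exactly when no set that excludes $i$ fails. Hence

$$\pi_i:=\Pr(i\in K)=q^{\sum_{S\not\ni i}w_S}>0 .$$

For $j$ to remain as well, we need in addition that no set containing $i$ and excluding $j$ fails. By (2),

$$\Pr(i,j\in K)=\pi_i\,q^{D_{ij}} .$$

The $i$-th partial gradient of the objective in (6) is therefore $\pi_i$ times the left side of (13). The objective is strongly convex because $\lambda\pi_i>0$ for every $i$. So $\bar{\mathbf x}_q$ is its unique minimizer. □

## C Proof of Theorem 2

*Item 1.* Since $D=\sum_{k=1}^s\mathbb I[D\ge k]$, we have $\|\eta D\circ Q\|\le\varepsilon$. Also $\sum_{t\ge0}\mathbf u(t-k)=\mathbf x^\infty$ for each $k$. So (4) and (5) give

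$$\mathbf x^\infty=\mathbf x^\dagger+\eta P(D\circ Q)\mathbf x^\infty, \tag{14}$$

which is $\mathbf x^\infty=\mathbf x[D]$. The two terms on the right are orthogonal. Hence $\|\mathbf x^\infty\|^2\le\|\mathbf x^\dagger\|^2+\varepsilon^2\|\mathbf x^\infty\|^2$.

*Item 2.* Let $\mathbf x$ be an interpolant. The $i$-th partial gradient of $\mathbf x\mapsto f(\mathbf x_S)$ vanishes for $i\notin S$. For $i\in S$ it equals

$$A_i^\top(A\mathbf x_S-\mathbf b)=-\sum_{j\notin S}Q_{ij}x_j .$$

By (2), the gradient at $\mathbf x$ of the strongly convex objective in (7) is $\mathbf x-\eta(D\circ Q)\mathbf x$. The constrained minimizer is the interpolant at which $P$ annihilates this gradient. This condition is equation (14).

*Item 3.* Let $D'$ be the cut latency with weights $w$, and let $\Theta=D-D'$. By the computation in item 2, (14) holds for $D'$ as well as for $D$. So $P(\Theta\circ Q)\mathbf x^\infty=\mathbf 0$. Letting $\eta\to0$ and using item 1 gives $P(\Theta\circ Q)\mathbf x^\dagger=\mathbf 0$.

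Fix $i\ne j$. Take one sample with $b=1$ and only two nonzero features, $a_i$ on machine $i$ and $a_j$ on machine $j$. Since $\Theta$ has zero diagonal, the last identity says that $(a_i\Theta_{ij}a_j^2,\ a_j\Theta_{ji}a_i^2)$ is a multiple of $(a_i,a_j)$. Thus $\Theta_{ij}a_j^2=\Theta_{ji}a_i^2$ for all nonzero $a_i,a_j$, which forces $\Theta_{ij}=\Theta_{ji}=0$. □

## D Proof of Theorem 3

The increments $\mathbf u(t-k)$ with $k\ge1$ are determined by $D(0),\dots,D(t-1)$. Conditionally on these matrices, $\mathbf e(t)$ has mean

$$\bar{\mathbf e}(t)=\eta\sum_{k=1}^s\big(\mathbb E\,\mathbb I[D(0)\ge k]\circ Q\big)\mathbf u(t-k).$$

Summing over $t$ gives $\sum_t\bar{\mathbf e}(t)=\eta(\bar D\circ Q)\mathbf x^\infty$.

The series $\mathbf y=\sum_t(\mathbf e(t)-\bar{\mathbf e}(t))$ consists of martingale differences, which by (12) are bounded by a deterministic geometric sequence. Hence $\mathbb E\mathbf y=\mathbf 0$ and

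$$\mathbb E\|\mathbf y\|^2\le\sum_t\mathbb E\|\mathbf e(t)\|^2\le8\varepsilon^2\eta L_f\|\mathbf x^\dagger\|^2 .$$

By convexity of the norm, $\|\eta\bar D\circ Q\|\le\varepsilon$. Equation (5) now gives

$$\mathbf x^\infty=\mathbf x[\bar D]+\big(I-\eta P(\bar D\circ Q)\big)^{-1}P\mathbf y .$$

The inverse has norm at most $4/3$, and both formulas follow. The last claim follows from the proof of Theorem 2.2, which does not need integer entries. □

## E Proof of Theorem 4

### E.1 Upper bound

We use the notation of Appendix A and set $R_t=\|\mathbf x(t)-\mathbf x^\dagger\|$. Let $t_0$ be the first clock with $V_{t_0}\le V_0/\kappa$, and put $a_t=\|\mathbf e(t)\|^2/V_t$ for $t<t_0$. We have $\Gamma_t/V_t\le\ln(V_t/V_{t+1})$ for $t<t_0-1$, and $\Gamma_t/V_t\le1$ for $t=t_0-1$. So (12) gives

$$\sum_{t<t_0}a_t\le8\varepsilon^2(1+\ln\kappa)\le a:=8\varepsilon^2\ln(3\kappa).$$

Next, $\langle\mathbf x(t)-\mathbf x^\dagger,\mathbf g(t)\rangle=h_t$ and $2R_t\|\mathbf e(t)\|\le V_t+a_tR_t^2$. Therefore, for $t<t_0$,

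$$R_{t+1}^2\le R_t^2-2h_t+2R_t\|\mathbf e(t)\|+\|\mathbf u(t)\|^2\le(1+a_t)R_t^2-V_t+\tfrac12W_t+\|\mathbf u(t)\|^2. \tag{15}$$

By (12), the last two terms have total

$$\sum_{t\ge0}\Big(\tfrac12W_t+\|\mathbf u(t)\|^2\Big)=\frac{s+5}4\sum_{t\ge0}\|\mathbf u(t)\|^2\le6s\eta L_fR_0^2\le\tfrac32R_0^2 .$$

Divide (15) by $\prod_{k\le t}(1+a_k)$, which lies in $[1,\exp a]$, and sum over $t<t_0$. This gives $\sum_{t<t_0}V_t\le\frac52\exp(a)R_0^2$. By Cauchy–Schwarz,

$$\sum_{t<t_0}\|\mathbf e(t)\|=\sum_{t<t_0}\sqrt{a_tV_t}\le\sqrt{\tfrac52a\exp(a)}\;R_0 .$$

For the remaining clocks, the first inequality in (12) implies

$$\sqrt{\Gamma_t}\le2\sqrt{2/(\eta\mu)}\,\big(\sqrt{V_t}-\sqrt{V_{t+1}}\big).$$

Hence

$$\sum_{t\ge t_0}\|\mathbf e(t)\|\le8\varepsilon\sqrt{V_{t_0}/(\eta\mu)}\le8\varepsilon R_0\le\sqrt{8a}\,R_0 .$$

The two sums add up to at most $\sqrt{20a\exp(a)}\,R_0$. With (5), this proves (8). □

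### E.2 A simulation lemma

Both lower bounds use the following lemma. It turns a gradient flow with a changing metric into a run of msPG.

**Lemma 2.** *Fix $s\ge1$ and $\varepsilon\in(0,1/4]$, and let $\eta=\varepsilon/s$. Let $T$ be an integer with $T^3\ge2/\eta$. Suppose we are given:*

- *positive semidefinite matrices $E_1,\dots,E_p$ with sum $I$, where $p\ge2$;*
- *a positive semidefinite matrix $H$ of the same size, with nonzero eigenvalues in $[1/T,2]$;*
- *a partition of $[0,T]$ into at most $T^2$ intervals, and sets $\mathcal L(\tau)\subseteq[p]$ that are constant on each interval;*
- *a continuous path $\mathbf z(\tau)$, of class $C^2$ on each interval, with $\mathbf 0\ne\mathbf z(0)\in\operatorname{range}H$.*

*Put $M(\tau)=I+\varepsilon\sum_{i\in\mathcal L(\tau)}(E_i-E_i^2)$, and assume that*

$$\|\dot{\mathbf z}\|\le\beta,\qquad\|\ddot{\mathbf z}\|\le\beta,\qquad\|M\dot{\mathbf z}+H\mathbf z\|\le\beta/T. \tag{16}$$

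*Then there are a problem on $p$ machines and a snapshot schedule with $L_f=1$, $\kappa\le T^4$, $\|\mathbf x^\dagger\|=\|\mathbf z(0)\|$ and*

$$\|\mathbf x^\infty-\mathbf x^\dagger\|\ge\|\operatorname{proj}_{\ker H}\mathbf z(T)\|-C\beta ,$$

*where $C$ depends only on $s$ and $\varepsilon$.*

*Proof.* Implied constants depend only on $s$ and $\varepsilon$. We take the intervals to be closed on the left, and the last one closed on both sides.

**The problem.** Let $U$ be the matrix with block rows $E_1^{1/2},\dots,E_p^{1/2}$. Then $U^\top U=I$, and $\Pi=UU^\top$ is an orthogonal projection different from $I$. Set

$$\zeta=T^{-3},\qquad Q=I-\Pi+\frac\zeta\eta UHU^\top,\qquad\mathbf x^\dagger=-U\mathbf z(0).$$

Choose $A$ of full row rank with $A^\top A=Q$, and let $\mathbf b=A\mathbf x^\dagger$. Then $L_f=1$, $\kappa\le T^4$ and $\ker A=U\ker H$. In particular, $\mathbf x^\dagger$ is the minimum norm interpolant.

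**The schedule.** Let $t_*=T^4$ and $\sigma_i(-1)=0$. If $t<t_*$ and $i\in\mathcal L(\zeta t)$, set $\sigma_i(t)=\min\{s,\sigma_i(t-1)+1\}$. Otherwise set $\sigma_i(t)=0$. Note that $t-\sigma_i(t)$ never decreases.

**An approximate run.** Let $B(\tau)$ be block diagonal, with block $\varepsilon(I-E_i)$ for $i\in\mathcal L(\tau)$ and zero otherwise. Then $U^\top BU=M-I$. Define $\mathbf y(t)=\mathbf 0$ for $t\le0$, and

$$\mathbf y(t)=\mathbf x^\dagger+U\mathbf z(\zeta t)-\frac\zeta\eta(I-\Pi)B(\zeta t)U\dot{\mathbf z}(\zeta t),\qquad1\le t\le t_* .$$

Write $\mathbf e[\mathbf y](t)$ for the expression in (4) formed from the increments of $\mathbf y$. The defect of $\mathbf y$ is

$$\mathbf r(t)=\mathbf y(t+1)-\mathbf y(t)+\eta Q(\mathbf y(t)-\mathbf x^\dagger)-\mathbf e[\mathbf y](t),\qquad0\le t<t_* .$$

All increments of $\mathbf y$ are $O(\beta\zeta)$, and $\|H\mathbf z\|=O(\beta)$ by (16). So $\mathbf r(t)=O(\beta\zeta)$ for every $t$.

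Call $t$ *regular* if $t>s$ and $[\zeta(t-s),\zeta(t+1)]$ lies in one interval. At most $(s+1)T^2$ clocks are not regular. At a regular clock, the machines in $\mathcal L$ have delay $s$ and the others have delay $0$. If $J$ denotes the projection onto the blocks in $\mathcal L$, then

$$\mathbf e[\mathbf y](t)=\eta J(Q-Q_{\rm d})\big(\mathbf y(t)-\mathbf y(t-s)\big).$$

We have $QU=O(\zeta)$ and $\eta sJQ_{\rm d}=B+O(\zeta)$. Also $\mathbf y(t)-\mathbf y(t-s)=s\zeta U\dot{\mathbf z}+O(\beta\zeta^2)$. Evaluating everything at $\tau=\zeta t$, we obtain

$$\begin{aligned}
\mathbf y(t+1)-\mathbf y(t)&=\zeta U\dot{\mathbf z}+O(\beta\zeta^2),\\
\eta Q(\mathbf y(t)-\mathbf x^\dagger)&=\zeta UH\mathbf z-\zeta(I-\Pi)BU\dot{\mathbf z},\\
-\mathbf e[\mathbf y](t)&=\zeta BU\dot{\mathbf z}+O(\beta\zeta^2).
\end{aligned}$$

Adding these lines gives $\mathbf r(t)=\zeta U(M\dot{\mathbf z}+H\mathbf z)+O(\beta\zeta^2)=O(\beta\zeta/T)$ at regular clocks. Let $\|\cdot\|_{\ell_2}$ denote the norm of a sequence on $0\le t<t_*$. Then

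$$\|\mathbf r\|_{\ell_2}^2=O\big(T^4\beta^2\zeta^2T^{-2}+T^2\beta^2\zeta^2\big)=O(\beta^2T^{-4}). \tag{17}$$

**Comparison with the true run.** Let $\mathbf v=\mathbf x-\mathbf y$, with increments $\mathbf v'(t)=\mathbf v(t+1)-\mathbf v(t)$. Then $\mathbf v(t)=\mathbf 0$ for $t\le0$, and

$$\mathbf v'=-\eta Q\mathbf v+\mathbf e[\mathbf v]-\mathbf r .$$

Apply the computation (10) to the quantity $\eta\mathbf v^\top Q\mathbf v$, which starts at zero and is nonnegative. Summing over $t$ gives $\|\eta Q\mathbf v\|_{\ell_2}\le\|\mathbf e[\mathbf v]-\mathbf r\|_{\ell_2}$. As in (11), $\|\mathbf e[\mathbf v]\|_{\ell_2}\le\varepsilon\|\mathbf v'\|_{\ell_2}$. Hence

$$\|\mathbf v'\|_{\ell_2}\le2\varepsilon\|\mathbf v'\|_{\ell_2}+2\|\mathbf r\|_{\ell_2},$$

so $\|\mathbf v'\|_{\ell_2}\le4\|\mathbf r\|_{\ell_2}$. By Cauchy–Schwarz and (17), $\|\mathbf v(t_*)\|\le4\sqrt{t_*}\,\|\mathbf r\|_{\ell_2}=O(\beta)$.

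From clock $t_*$ on there are no delays, so $\mathbf x^\infty-\mathbf x^\dagger=P\mathbf x(t_*)$. Finally, $P\mathbf y(t_*)=U\operatorname{proj}_{\ker H}\mathbf z(T)$. □

### E.3 Lower bound

Implied constants in this subsection are absolute.

**The path.** Let $T=2^N$ be large, and let $\gamma\in(0,1/4]$ be chosen below. Use coordinates $0,\dots,N$ and one further coordinate $*$. Put $\lambda_k=2^{-k}$ and

$$H_0=\operatorname{diag}(\lambda_0,\dots,\lambda_N,0),\qquad H=(1+\varepsilon/2)H_0 .$$

With $v=1+\tau$, define

$$z_k=v^\gamma(\lambda_kv)^\gamma\exp(-\lambda_kv),\qquad z_*=\frac{v^\gamma-1}{\sqrt\gamma}.$$

Note that $z_*(0)=0$, so $\mathbf z(0)\in\operatorname{range}H$.

Split the dyadic sum $\sum_k(\lambda_kv)^{2j+2\gamma}\exp(-2\lambda_kv)$ at $\lambda_kv=1$. It is $O(1/\gamma)$ for $j=0$ and $O(1)$ for $j=1,2$. Thus

$$\|\mathbf z\|=O(v^\gamma/\sqrt\gamma),\qquad\|H_0\mathbf z\|=O(v^{\gamma-1}),\qquad\|H_0^2\mathbf z\|=O(v^{\gamma-2}).$$

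For $\tau\in[0,T]$, some $k$ has $\lambda_kv\in[1,2]$. This coordinate alone gives $\|H_0\mathbf z\|\ge\exp(-2)\,v^{\gamma-1}$.

The vector $\boldsymbol\rho=\dot{\mathbf z}+H_0\mathbf z$ has entries $\rho_k=2\gamma z_k/v$ and $\rho_*=\sqrt\gamma\,v^{\gamma-1}$. So $\|\boldsymbol\rho\|=O(\sqrt\gamma\,v^{\gamma-1})$. For $\gamma$ below an absolute constant, it follows that

$$\|\boldsymbol\rho\|/\|\dot{\mathbf z}\|=O(\sqrt\gamma). \tag{18}$$

Finally, $\ddot z_k=[(2\gamma/v-\lambda_k)^2-2\gamma/v^2]z_k$ and $\ddot z_*=\sqrt\gamma(\gamma-1)v^{\gamma-2}$. Hence $\|\dot{\mathbf z}\|$ and $\|\ddot{\mathbf z}\|$ are $O(1)$.

**The metrics.** Divide $[0,T]$ into $T^2$ intervals of length $1/T$. At the left endpoint of each interval, choose orthonormal vectors $\mathbf a,\mathbf a'$ such that

$$Z=\frac{\|\boldsymbol\rho\|}{\|\dot{\mathbf z}\|}\big(\mathbf a\mathbf a^\top-\mathbf a'\mathbf a'^\top\big)\qquad\text{satisfies}\qquad Z\dot{\mathbf z}=-\boldsymbol\rho .$$

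This is possible because any two unit vectors in a plane are exchanged by a reflection of that plane. At this endpoint,

$$(1+\varepsilon/2)(I+Z)\dot{\mathbf z}+H\mathbf z=\mathbf 0. \tag{19}$$

**The machines.** Let $\boldsymbol\xi$ be a standard Gaussian vector. For a unit vector $\mathbf a$, let $\chi_{\mathbf a}=\pm1$ according to whether $\langle\mathbf a,\boldsymbol\xi\rangle^2$ is above or below its median. This variable has mean zero and is independent of the component of $\boldsymbol\xi$ orthogonal to $\mathbf a$. So $\mathbb E[\chi_{\mathbf a}\boldsymbol\xi\boldsymbol\xi^\top]=c_0\mathbf a\mathbf a^\top$ for an absolute constant $c_0>0$.

For each interval, define

$$\omega=\frac12+\frac{1+\varepsilon/2}{c_0\varepsilon}\cdot\frac{\|\boldsymbol\rho\|}{\|\dot{\mathbf z}\|}\,(\chi_{\mathbf a}-\chi_{\mathbf a'}).$$

Then $I+\varepsilon\,\mathbb E[\omega\boldsymbol\xi\boldsymbol\xi^\top]=(1+\varepsilon/2)(I+Z)$. We now fix $\gamma=c_1\varepsilon^2$, with an absolute constant $c_1>0$ so small that (18) ensures $\omega\in[0,1]$.

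Each of the $T^2$ variables $\omega$ takes finitely many values. Partition the probability space into finitely many events on which all of them are constant. To each event $\Omega$, assign $T$ machines with

$$E_i=\tfrac1T\,\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top\mathbb I_\Omega].$$

These matrices sum to $I$ over all machines. On each interval, put $\lfloor T\omega(\Omega)\rfloor$ of the machines of $\Omega$ into $\mathcal L$.

Rounding changes $\mathbb E[\omega\boldsymbol\xi\boldsymbol\xi^\top]$ by at most $1/T$ in norm. Also $\sum_iE_i^2\preceq I/T$, because $\|E_i\|\le1/T$. Hence

$$\|M-(1+\varepsilon/2)(I+Z)\|\le2\varepsilon/T .$$

By (19), $M\dot{\mathbf z}+H\mathbf z$ is $O(1/T)$ at the left endpoint of each interval. Its derivative within the interval is $O(1)$. So (16) holds with $\beta=O(1)$.

**Conclusion.** Lemma 2 gives a problem with $\kappa\le T^4$, $\|\mathbf x^\dagger\|=O(1/\sqrt\gamma)$ and

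$$\|\mathbf x^\infty-\mathbf x^\dagger\|\ge\frac{T^\gamma-1}{\sqrt\gamma}-C\beta .$$

Take $T$ to be the largest power of two with $T^4\le\bar\kappa$. For large $\bar\kappa$, the ratio of the two norms is at least $\bar\kappa^{\gamma/8}$. This is (9) with $c=c_1/8$. □

## F Proof of Theorem 5

We construct one metric close to the identity, and show that alternating between it and the identity amplifies the error.

**Step 1: a triangular matrix that is almost orthogonal.** Choose $\theta>0$ so small that $\nu=2(\exp(2\theta)-1)$ satisfies $\nu<1$ and $(1+\nu)/(1-\nu)\le1+\varepsilon/2$. On the open unit disk, let

$$\phi(\omega)=\exp(\theta\arctan\omega)=\sum_{k\ge0}\phi_k\omega^k .$$

The coefficients are real and $\phi_0=1$. Since $|\operatorname{Re}\arctan\omega|<\pi/4$, both $|\phi|$ and $|1/\phi|$ are at most $\exp\theta$.

The even part of $\phi$ is $\cosh(\theta\arctan\omega)$. It vanishes at $\omega=\mathrm i\tanh(\pi/(2\theta))$, which lies inside the disk. The Taylor coefficients $a_k$ of its reciprocal are therefore unbounded, and they vanish for odd $k$. Fix an even $m\ge2$ with $|a_m|\ge4$.

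Let $F=(\phi_{j-k})_{0\le j,k\le m}$ be the lower triangular Toeplitz matrix of $\phi$. It is a compression of multiplication by $\phi$ on the Hardy space $H^2$, so $\|F\|\le\sup|\phi|\le\exp\theta$ (see [10]). Its inverse is the corresponding matrix of $1/\phi$ and obeys the same bound. Hence $\|FF^\top-I\|\le\nu/2$.

**Step 2: the metric.** Let $r$ be a large integer and $N=mr$. Work in $\mathbb R^{N+1}$ with standard basis $\boldsymbol\iota_0,\dots,\boldsymbol\iota_N$. For $0\le j<r$, place a copy of $F$ on the coordinates $jm,\dots,(j+1)m$. For $jm\le k<(j+1)m$, let $\mathbf c_k$ be the column of this copy with index $k$. Let $\mathbf c_N=\boldsymbol\iota_N$.

The matrix $G=[\mathbf c_0,\dots,\mathbf c_N]$ is lower triangular with unit diagonal. The last column of $F$ is a standard basis vector, so $GG^\top-I$ is the sum of the $r$ embedded copies of $FF^\top-I$. The copies with even $j$ have disjoint supports, and so do those with odd $j$. Hence $\|GG^\top-I\|\le\nu$, and

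$$M_1=(1+\nu)(GG^\top)^{-1}\qquad\text{satisfies}\qquad I\preceq M_1\preceq(1+\varepsilon/2)I .$$

The vectors $\mathbf c_k$ are orthogonal in the inner product given by $M_1$.

The spectrum of $(M_1-I)/(2\varepsilon)$ lies in $[0,1/4]$. We can therefore choose $0\preceq E_1\preceq I$ with $2\varepsilon(E_1-E_1^2)=M_1-I$. Set $E_2=I-E_1$, so that $E_2-E_2^2=E_1-E_1^2$. In Lemma 2, the choice $\mathcal L=\{1,2\}$ gives $M=M_1$, and $\mathcal L=\emptyset$ gives $M=I$.

**Step 3: the flow.** Let $R\ge2$ be an integer with

$$m2^m\big(1/R+\exp(-R/2)\big)\le2^{-m}. \tag{20}$$

Set $H=\operatorname{diag}(1,R^{-2},\dots,R^{-2(N-1)},0)$. Starting from $\mathbf z(0)=\boldsymbol\iota_0$, solve $M\dot{\mathbf z}=-H\mathbf z$ in stages $k=0,\dots,N-1$. Stage $k$ lasts for time $R^{2k+1}$. It uses $M=M_1$ if $k$ is even and $M=I$ if $k$ is odd.

The total time $T$ is an integer between $R^{2N-1}$ and $R^{2N}$. The energy $\mathbf z^\top H\mathbf z$ does not increase, so $\|H\mathbf z\|\le1$. Since $\|M^{-1}\|\le1$ and $\|H\|\le1$, condition (16) holds with $\beta=1$.

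Let $\mathcal V_k=\operatorname{span}(\boldsymbol\iota_k,\dots,\boldsymbol\iota_N)$. Let $\Pi_k$ be the projection onto $\mathcal V_{k+1}$ that is orthogonal for the metric $M$ of stage $k$. We claim that

$$\big\|\exp(-R^{2k+1}M^{-1}H)-\Pi_k\big\|\le2\big(1/R+\exp(-R/2)\big). \tag{21}$$

To see this, let $H'$ be $H$ with the entries of index greater than $k$ set to zero. In the inner product given by $M$, the operators $M^{-1}H$ and $M^{-1}H'$ are self-adjoint and positive semidefinite. They differ by at most $R^{-2k-2}$ in norm. By Duhamel's formula, their flows over the stage differ by at most $1/R$.

The operator $M^{-1}H'$ has kernel $\mathcal V_{k+1}$, and its nonzero eigenvalues are at least $R^{-2k}/2$. So its flow over the stage is within $\exp(-R/2)$ of $\Pi_k$. Passing to the Euclidean norm costs a factor of at most $2$, which proves (21). For the same reason, every stage map and every $\Pi_k$ has norm at most $2$.

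**Step 4: amplification.** Let $\Psi_j=\Pi_{(j+1)m-1}\cdots\Pi_{jm}$. On $\mathcal V_k$, the projection $\Pi_k$ subtracts $z_k\mathbf c_k$ for even $k$, and $z_k\boldsymbol\iota_k$ for odd $k$.

Apply these projections in turn to $\boldsymbol\iota_{jm}$. For even $l\le m$, let $b_l$ be coordinate $jm+l$ after the first $l$ projections. The odd projections do not change even coordinates. Therefore $b_0=1$ and

$$\sum_{l'\le l,\ l'\text{ even}}b_{l'}\phi_{l-l'}=0\qquad(l=2,4,\dots,m).$$

This is the recursion for the coefficients of the reciprocal of the even part of $\phi$. So $b_l=a_l$, and

$$\Psi_j\boldsymbol\iota_{jm}=a_m\boldsymbol\iota_{(j+1)m}. \tag{22}$$

The map $\Psi_j$ has norm at most $2^m$, and its range lies in $\mathcal V_{(j+1)m}$. It leaves the coordinates beyond $(j+1)m$ unchanged, because the kernel of each of its factors is supported on coordinates up to $(j+1)m$. By (20) and (21), the true flow over these $m$ stages is within $2^{-m}$ of $\Psi_j$.

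Suppose the flow enters these stages at $\varrho(\boldsymbol\iota_{jm}+\mathbf v)$, where $\varrho$ is a scalar and $\|\mathbf v\|\le2^{-m}$. By (22) and the preceding paragraph, it leaves them at

$$\varrho\big(a'\boldsymbol\iota_{(j+1)m}+\mathbf v'\big),\qquad|a'|\ge|a_m|-1\ge3,\qquad\|\mathbf v'\|\le3\cdot2^{-m}.$$

This vector has the same form as before, with $\varrho$ replaced by $\varrho a'$. By induction, $|z_N(T)|\ge3^r/2$.

**Conclusion.** The kernel of $H$ is spanned by $\boldsymbol\iota_N$. For large $r$, Lemma 2 gives a problem on two machines with $\|\mathbf x^\dagger\|=1$, $\kappa\le R^{8mr}$ and

$$\|\mathbf x^\infty-\mathbf x^\dagger\|\ge3^r/2-C\ge2^{r+1}.$$

Take the largest $r$ with $R^{8mr}\le\bar\kappa$. The theorem follows with $\alpha=\ln2/(8m\ln R)$, which depends only on $\varepsilon$. The schedule has $mr=O(\log\bar\kappa)$ stages. □
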